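# A SHORT PROOF OF THE ADLER–BERENGUER FACE FORMULA FOR RANDOM LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the linear program

$$P:\ \text{Max } cx \quad\text{subject to } Ax\le b,$$

with $n$ constraints in $d\le n$ variables, whose coefficients are independent and have continuous distribution functions symmetric about zero. Adler and Berenguer used the theory of hyperplane arrangements to find the expected number of $k$-faces of the constraint set, given that $P$ is feasible.

We give a short, self-contained proof of their formula that makes no use of arrangements. The probability of feasibility does not change if an inequality is replaced, on the toss of a fair coin, either by the corresponding equation or by nothing. After all the tosses only linear equations remain, and the formula can be read off.

## INTRODUCTION

An average-case study of the Simplex method needs some knowledge of the polyhedra on which the method will run. Adler and Berenguer [1] showed that, for independent, symmetric and continuously distributed coefficients, the expected face numbers of these polyhedra depend only on the size of the program. This is their main result, Theorem 2.2.3 of [1]. May and Smith [9] studied a closely related model.

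The proof in [1] shows that the constraint set, when nonempty, is a uniformly chosen cell of an arrangement of hyperplanes. It then quotes Buck's enumeration [3] of the faces of the arrangement. Finally it counts the cells around each face, following Cover and Efron [4].

The shortest route we know in the later literature treats one candidate face at a time, as Donoho and Tanner [5] do for projected orthants. Written out in full, that route has three stages.

1. The cells of a generic arrangement are counted by Schläfli's recurrence [12] in $n$ and $d$. This requires that general position pass to the arrangement induced on a hyperplane.
2. The cells are matched with the feasible choices of inequality signs, and the count is turned into a probability, as in Wendel [14].
3. Each candidate face is reduced to a problem in lower dimension, which must be shown to be generic and symmetric again.

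The cell count can also be reached through nearest-point projections (Kabluchko [6]) or by deformation (Kabluchko and Tarasov [7]).

In this paper we keep the sum over candidate faces and replace all three stages by one lemma. Its proof is the identity $\operatorname{Prob}[U]+\operatorname{Prob}[V]=\operatorname{Prob}[U\cup V]+\operatorname{Prob}[U\cap V]$, applied once for each constraint. No cells are counted, no recurrence in $n$ and $d$ is solved, and the ambient space never changes. The lemma needs no general position, so none has to be carried through an induction. The binomial coefficients appear simply as numbers of subsets of the equations.

The ingredients of the lemma have a history. That a convex set meets both sides of a hyperplane exactly when it meets the hyperplane is also the basis of Schläfli's recurrence. The deterministic counterpart of the lemma says that a convex set meets as many closed orthants as coordinate subspaces. This belongs to Lawrence's theory of lopsided sets [8] (see also Moran and Warmuth [11]), and for polytopes it is a case of an identity of Bolotin and Zaporozhets [2, Remark 2.3]. Trading random orientations for random deletions, one element at a time, is a device of McDiarmid [10] in percolation. What we offer is the direct derivation of the face formula by this device.

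Section 1 states the model and Section 2 contains the proof. In Section 2.3 the same lemma gives the probability that $P$ is feasible and bounded.

## NOTATION AND DEFINITIONS

Throughout, $1\le d\le n$ and $N=\{1,\dots,n\}$. The matrix $A$ is $n\times d$, with rows $A_i$. By *row $i$ of the program* we mean the pair $(A_i,b_i)$. For $I,S\subseteq N$ put

$$X_I=\{x\in\mathbb R^d \mid A_ix\le b_i \text{ for all } i\in I\},$$

$$H_S=\{x\in\mathbb R^d \mid A_ix= b_i \text{ for all } i\in S\}.$$

Thus $X_\emptyset=H_\emptyset=\mathbb R^d$, and $X=X_N$ is the constraint set of $P$. Constraint $i$ is *tight* at $x$ if $A_ix=b_i$.

The *faces* of $X$ are the nonempty sets of the form $X\cap H_J$, $J\subseteq N$ (see Schrijver [13, Section 8.3]). We write $f_k$ for the number of faces of dimension $k$, bounded or not. In particular, $f_k=0$ when $X$ is empty.

A *random polyhedral set* is the solution set of finitely many weak linear inequalities whose coefficients are Borel functions of $(A,b,c)$. Its nonemptiness is an event, because having a solution of norm at most $r$ is a closed condition on the coefficients. The symbol □ closes a proof.

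## 1. THE RANDOM PROGRAM

### 1.0 Introduction

We state the hypotheses of [1] and draw from them the two facts that the proof uses.

### 1.1 Symmetry and Nondegeneracy

**Assumption 1:** The entries of $A$, $b$ and $c$ are mutually independent.

**Assumption 2:** Each entry has a continuous distribution function, that is, no atoms.

**Assumption 3:** Each entry has the same distribution as its negative.

The first fact is immediate from Assumptions 1 and 3:

> **(S)** Negating any one row $(A_i,b_i)$ leaves the joint distribution of $(A,b,c)$ unchanged.

The second is the usual nondegeneracy.

**Lemma 1.1.1:** Under Assumptions 1 and 2, the following holds with probability one:

> **(G)** Any $d$ or fewer rows of $A$ are linearly independent, and $H_S\neq\emptyset$ if and only if $|S|\le d$.

**Proof:** A square matrix with independent atomless entries is almost surely nonsingular. Indeed, its determinant is $zM+R$, where $z$ is a corner entry, $M$ is its cofactor, and $z$ is independent of $(M,R)$. By induction on the order, $M\ne0$ almost surely ($M=1$ for order one), and then $z=-R/M$ has probability zero.

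Hence, almost surely, all square submatrices of $[A\ \ b]$ are nonsingular. Any $d$ or fewer rows of $A$ are then independent, so their equations have a solution. Any $d+1$ rows of $[A\ \ b]$ form a nonsingular matrix, which annihilates no vector $(x,-1)$, so their equations have none. □

## 2. INEQUALITIES, EQUATIONS AND THE FACES OF THE CONSTRAINT SET

### 2.0 Introduction

We first exchange inequalities for equations, and then apply the exchange to the faces of $X$ and to the objective function.

### 2.1 Replacing Inequalities by Equations

**Lemma 2.1.1:** Assume (S). Let $I\subseteq N$, and let $K$ be a random polyhedral set that depends only on $c$ and on the rows outside $I$. Then

$$\operatorname{Prob}[K\cap X_I\ne\emptyset]=2^{-|I|}\sum_{S\subseteq I}\operatorname{Prob}[K\cap H_S\neq\emptyset].$$

**Proof:** We use induction on $|I|$, the case $I=\emptyset$ being trivial. Take $i\in I$, and put $I'=I\setminus\{i\}$ and $C=K\cap X_{I'}$. Consider the events

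$$U:\ A_ix\le b_i \text{ for some } x\in C,\qquad\qquad V:\ A_ix\ge b_i\text{ for some }x\in C.$$

Negating row $i$ leaves $C$ unchanged and interchanges $U$ and $V$, so they have equal probability. At least one of them occurs exactly when $C$ is nonempty. Since $C$ is convex, both occur exactly when $C$ meets $H_{\{i\}}$. Therefore

$$2\operatorname{Prob}[U]=\operatorname{Prob}[K\cap X_{I'}\neq\emptyset]+\operatorname{Prob}[(K\cap H_{\{i\}})\cap X_{I'}\neq\emptyset].$$

Now $U$ is the event $K\cap X_I\neq\emptyset$, and neither $K$ nor $K\cap H_{\{i\}}$ depends on the rows in $I'$. The induction hypothesis, applied to the two terms on the right, gives the summands with $i\notin S$ and those with $i\in S$, respectively. □

### 2.2 The Faces of the Constraint Set

The next lemma is the familiar description of the faces of a nondegenerate program. We include its proof for completeness.

**Lemma 2.2.1:** If (G) holds and $0\le k\le d$, then $f_k$ is the number of sets $J\subseteq N$ with $|J|=d-k$ and $X\cap H_J\neq\emptyset$.

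**Proof:** Let $x\in X\cap H_J$, and let $T\supseteq J$ be the set of constraints tight at $x$. By (G), $|T|\le d$ and the rows $A_i$, $i\in T$, are independent. So some $v$ satisfies $A_iv=0$ for $i\in J$ and $A_iv=-1$ for $i\in T\setminus J$. For small $\varepsilon>0$, the point $y=x+\varepsilon v$ lies in $X$ and its tight constraints are exactly those in $J$.

The face $X\cap H_J$ thus contains a neighborhood of $y$ in $H_J$, and so has dimension $d-|J|$. It also determines $J$, as the set of constraints tight at all its points. □

The main theorem follows.

**Theorem 2.2.1** (Adler and Berenguer [1, Theorem 2.2.3])**:** Under Assumptions 1–3, for $0\le k\le d$,

$$E[\,f_k\mid P\text{ is feasible}\,]=\frac{2^{d-k}\dbinom{n}{d-k}\displaystyle\sum_{i=0}^{k}\binom{n-d+k}{i}}{\displaystyle\sum_{i=0}^{d}\binom ni}.$$

**Proof:** Fix $J\subseteq N$ with $|J|=d-k$, and apply Lemma 2.1.1 with $K=H_J$ and $I=N\setminus J$. By (G), the probability that $H_J\cap H_S=H_{J\cup S}$ is nonempty is $1$ if $|S|\le k$, and $0$ otherwise. Hence

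$$\operatorname{Prob}[X\cap H_J\neq\emptyset]=2^{-(n-d+k)}\sum_{i=0}^{k}\binom{n-d+k}{i}.\tag{1}$$

The case $J=\emptyset$, $k=d$ reads

$$\operatorname{Prob}[P\text{ is feasible}]=2^{-n}\sum_{i=0}^d\binom ni.\tag{2}$$

By Lemma 2.2.1, $E[f_k]$ is $\binom{n}{d-k}$ times (1). Since $f_k=0$ when $P$ is infeasible, dividing by (2) gives the conditional expectation. □

### 2.3 The Objective Function

This subsection is not needed for the main theorem. It shows that Theorem 2.3.1(ii) of [1] and its corollary, which have a separate geometric proof there, also follow from Lemma 2.1.1.

**Theorem 2.3.1:** Under Assumptions 1–3, the probability that $P$ is feasible and bounded is $2^{-n}\binom nd$. Given that $P$ is feasible, it is bounded with probability $\binom nd\big/\sum_{i=0}^d\binom ni$.

**Proof:** Apply Lemma 2.1.1 with $I=N$ and $K=\{x\mid cx\ge t\}$, and let $t\to\infty$. The events involved decrease, and we obtain

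$$\operatorname{Prob}[cx\text{ is unbounded above on }X]=2^{-n}\sum_{S\subseteq N}\operatorname{Prob}[cx\text{ is unbounded above on }H_S].$$

If $|S|\ge d$, then $H_S$ almost surely has at most one point, and the summand is $0$. If $|S|<d$, then $c$ and the $A_i$, $i\in S$, are almost surely linearly independent, by the determinant argument of Lemma 1.1.1. So $cx$ takes every real value on $H_S$, and the summand is $1$.

Thus $P$ is feasible and unbounded with probability $2^{-n}\sum_{i=0}^{d-1}\binom ni$. Subtracting this from (2) gives the first claim, and dividing the difference by (2) gives the second. □

## 3. FINAL REMARKS

(1) The proof of Theorem 2.2.1 uses only that (S) holds and that (G) holds almost surely. The theorem is therefore valid for dependent entries with these two properties. An example is a fixed system satisfying (G) whose inequality signs are chosen by independent fair coins.

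(2) Adler and Berenguer ask what happens when the continuity assumption is dropped. Lemma 2.1.1 does not use it, so under (S) alone

$$\operatorname{Prob}[P\text{ is feasible}]=2^{-n}\sum_{S\subseteq N}\operatorname{Prob}[H_S\neq\emptyset].$$

In words, $P$ is feasible exactly as often as a uniformly chosen subsystem of $Ax=b$ is solvable. Lemma 2.2.1 can fail for degenerate programs, and we claim no formula for their face numbers.
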